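# A Short Proof of the Better-than-Two Bounds for $L_p$ Scheduling on Unrelated Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kumar, Marathe, Parthasarathy and Srinivasan state two principal results on scheduling unrelated parallel machines: ratios below two for the $L_p$ norm of the loads, and a $(3/2,2)$-approximation for weighted completion time and makespan.

(i) We give a short proof of all their $L_p$ approximation ratios, for each fixed $1<p<\infty$. It combines Shmoys–Tardos rounding with one pointwise inequality and yields a ratio in closed form.

(ii) We show by a five-job example that the key lemma of their bicriteria proof is false. A counting argument gives $(2,2)$ for unrelated machines, and $(3/2,2)$ for related machines with assignment restrictions. We do not prove or refute $(3/2,2)$ for general unrelated machines.

## 1 Introduction

Each of $n$ jobs must be placed on one of $m$ machines. Job $j$ has an integer weight $w_j\ge0$ and takes time $p_{i,j}$ on machine $i$. We take $p_{i,j}$ to be a positive integer, or $\infty$ for a forbidden pair; a job that takes no time on some machine can be run there first at no cost. The *load* of a machine is the total time of its jobs, and the *makespan* is the largest load.

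Kumar et al. [10] apply a two-phase rounding algorithm to several objectives in this model. They single out their Theorems 4.4 and 3.2 as main results, and we take these in turn.

**(i) The $L_p$ norm of the loads.** Azar & Epstein [2] obtained ratio 2 for every $p>1$. Theorem 4.4 of [10] gives $2^{1/p}$ for $1<p\le2$, $2^{1-1/p}$ for $p\ge2$, and $2-\Theta(\log p/p)$ for large $p$. It also tabulates better values for eight exponents.

Theorem 3.2 below obtains all these approximation ratios from one formula. Theorem 3.3 proves the three general bounds against the fractional solution used in [10] as well. We prove the tabulated values only against the optimal schedule. Against that fractional solution, the entry for $p=4$ is unattainable (Appendix A.2).

The closest earlier proofs are those of Im & Li [7], who build on Kalaitzis, Svensson & Tarnawski [8], and of Feng, Hu & Li [5]. Both use the rounding of Shmoys & Tardos [14]. Both analyze it by transforming the distribution of outcomes on a machine into an extremal one. The resulting ratio is a two-variable supremum, evaluated numerically in [7]. It is slightly better than ours (1.349 against 1.359 at $p=4$). Our proof needs neither the transformations nor the optimization.

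**(ii) Weighted completion time together with makespan.** Suppose some schedule has weighted completion time at most $C$ and makespan at most $T$. Theorem 3.2 of [10] asserts that one can efficiently achieve $(3C/2,2T)$. Its proof rests on [10, Lemma 3.1], which says that a certain quadratic potential does not grow in expectation. Appendix A.1 gives an instance on which the potential grows under *every* rounding that preserves marginals and has makespan at most $2T$.

Here we fall short of the published statement. We prove $(2C,2T)$ in general. We prove $(3C/2,2T)$ when every finite $p_{i,j}$ has the form $q_j/v_i$.

**The idea of the proofs.** Shmoys–Tardos rounding gives machine $i$ a load $b_i+z$, where $b_i$ is not random and $z$ is at most the length of one assigned job. The water-filling relaxation of [5] bounds the $p$th power of a load from below by a family of affine functions. We use $b_i$ to select one member of the family. By Hölder's inequality, a constant multiple of that member is an *upper* bound on every outcome, and linearity of expectation finishes the proof. This selection and inequality are our contribution to (i).

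For (ii), we run iterative rounding along directions of minimal support. Such a direction increases at most two variables on any machine.

Section 2 describes the two roundings. The $L_p$ proof consists of Sections 2.1 and 3, and the bicriteria proof of Sections 2.2 and 4. The Appendix contains the two examples.

## 2 The Rounding Algorithms

A *fractional assignment* is a vector $x\ge0$, indexed by the allowed pairs, with $\sum_i x_{i,j}=1$ for every job $j$. We write $L_i(x)=\sum_jp_{i,j}x_{i,j}$. For an integral assignment $X$, let $P_i(X)$ be the length of the longest job on machine $i$, or 0 if there is none.

### 2.1 Rounding by matchings

We use one classical fact [13]. In a bipartite graph, nonnegative edge weights that sum to at most 1 at each vertex can be written, in polynomial time, as a convex combination of polynomially many matchings. A vertex whose weights sum to exactly 1 is then covered by every matching in the combination.

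The following construction is from [14]. Its two-sided load property is also the starting point of [5, 7, 8].

**Lemma 2.1** *Given a fractional assignment $x$, one can compute in polynomial time integers $b_i\ge0$ and a distribution on polynomially many integral assignments $X$, such that $\mathbf E[X]=x$ and every outcome satisfies*
$$b_i\le L_i(X)\le b_i+P_i(X)\qquad\text{for all } i.$$

**Proof:** For each machine $i$, lay half-open intervals of lengths $x_{i,j}$ end to end from 0, in nonincreasing order of $p_{i,j}$. Let $g_i(t)$ be the processing time of the job whose interval contains $t$, or 0 if there is none. Thus $g_i$ is nonincreasing. Put $b_i=g_i(1)+\dots+g_i(n)$.

Call $[k-1,k)$ the $k$th *slot* of the machine, for $1\le k\le n$. Join each job to every slot that its interval overlaps, with the length of the overlap as weight. Decompose these weights into matchings and sample one. Every job is matched, and the resulting assignment has $\mathbf E[X]=x$.

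A job matched to slot $k$ has length between $g_i(k)$ and $g_i(k-1)$. An unmatched slot has total weight below 1, and then $g_i(k)=0$. So in either case slot $k$ contributes between $g_i(k)$ and $g_i(k-1)$ to the load. The lower bounds sum to $b_i$. The upper bounds for $k\ge2$ sum to at most $b_i$, and slot 1 contributes at most $P_i(X)$. □

### 2.2 Rounding along minimal directions

Call a pair $(i,j)$ *fractional* if $0<x_{i,j}<1$. Call a machine *protected* if $\sum_j(1-x_{i,j})>1$, where the sum is over its fractional pairs. This is a form of the usual iterative-relaxation rule for generalized assignment [11].

While $x$ is not integral, consider the following equations in a vector $r$ supported on the fractional pairs:
$$\sum_i r_{i,j}=0\quad\text{for each job $j$ in a fractional pair},\qquad \sum_jp_{i,j}r_{i,j}=0\quad\text{for each protected } i.\tag{1}$$
Find a nonzero solution of inclusion-minimal support by Gaussian elimination. Move $x$ to one of the two points where the line $x+tr$ leaves the unit cube. Section 4 will say which one.

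**Lemma 2.2** *System (1) always has a nonzero solution, and the process reaches an integral assignment within $mn$ steps. If initially $L_i(x)\le T$, and $p_{i,j}\le T$ whenever $x_{i,j}>0$, then the final load of machine $i$ is at most $2T$.*

**Proof:** The number of fractional pairs is $\sum x_{i,j}+\sum(1-x_{i,j})$, with both sums over those pairs. The first sum equals the number of job equations. The second exceeds the number of protected machines. So (1) has more variables than equations. Each step makes another variable integral, and integral variables never move.

Let $u$ be the first assignment at which $i$ is unprotected. Its load has not changed up to then. Even if all its fractional pairs are later rounded up, the load grows by at most $T\sum_j(1-u_{i,j})\le T$, the sum being over those pairs. □

Put $\kappa=1$ if there are positive numbers $q_j,v_i$ with $p_{i,j}=q_j/v_i$ on all allowed pairs. Otherwise put $\kappa=2$.

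**Lemma 2.3** *On each machine, $r$ has at most $\kappa$ positive entries and at most $\kappa$ negative entries.*

**Proof:** By symmetry it suffices to count positive entries. Suppose the support of $r$ has $k$ pairs and meets $a$ jobs and $a'$ protected machines. By minimality its columns in (1) have rank $k-1$, so $k\le a+a'+1$.

Each of these $a+a'$ equations involves entries of both signs. The jobs therefore account for at least $a$ negative entries, leaving at most $a'+1$ positive ones. Each of the $a'$ machines has one of them, so there is at most one *extra* positive entry. This proves the bound 2.

If $p_{i,j}=q_j/v_i$, then every vector $y$ satisfies
$$\sum_jq_j\sum_iy_{i,j}=\sum_iv_i\sum_jp_{i,j}y_{i,j}.$$
If the support meets only protected machines, this is a dependence among the $a+a'$ equations restricted to the support. Then $k\le a+a'$, and there is no extra entry. Otherwise, taking $y=r$ shows that the terms $q_jr_{i,j}$ on unprotected machines sum to zero. One of them is positive. It is the extra entry, and it is the only positive entry on its machine. □

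## 3 The $L_p$ Norm of the Loads

Fix $p>1$. For $h\ge0$, let
$$\tau_h(t)=h^p+ph^{p-1}(t-h)$$
be the tangent to $t^p$ at $h$. Let $D_h(t)=t^p-\tau_h(t)$ for $t\ge h$, and $D_h(t)=0$ for $0\le t\le h$. Both functions are nondecreasing, and $\tau_h(t)+D_h(t)\le t^p$. Since $D_h$ is convex and vanishes at 0, it is superadditive. Hence the affine function
$$A_{i,h}(x)=\tau_h(L_i(x))+\sum_jx_{i,j}D_h(p_{i,j})$$
satisfies
$$A_{i,h}(X)\le L_i(X)^p\qquad\text{for every integral assignment } X.\tag{2}$$
These bounds form the water-filling relaxation of [5], written for $t^p$.

Our constants are
$$s=p^{1/(p-1)},\qquad c=\begin{cases}1&\text{if }p<3,\\ 1+1/p&\text{if }p\ge3,\end{cases}\qquad \alpha=\Big(1+\frac1{cs}\Big)^{p-1},\qquad \rho(p)=\alpha^{1/p}.$$
The choice $c=1$ works for every $p$. The larger value is needed only to reach the table of [10].

**Lemma 3.1** *For $b,z\ge0$ and $h=cb$,*
$$(b+z)^p\le\alpha\,\big(\tau_h(b+z)+D_h(z)\big).$$

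**Proof:** If $b=0$, this says $z^p\le\alpha z^p$. Otherwise scale so that $b=1$. For $z\ge c$, the bracket equals $pc^{p-1}+z^p=(cs)^{p-1}+z^p$. The claim is then Hölder's inequality
$$1+z\le\Big(\frac1{cs}+1\Big)^{1-1/p}\big((cs)^{p-1}+z^p\big)^{1/p}.$$

On $[0,c]$ the left side of the claim is convex and the right side is affine. So it remains to check $z=0$, that is, $\alpha\tau_c(1)\ge1$. For $c=1$ this holds because $\tau_1(1)=1$.

For $c=1+1/p$ we have $\tau_c(1)=c^{p-1}/p=(c/s)^{p-1}$, and the condition becomes $s-1/s\le c$. Now $s$ decreases with $p$, by concavity of the logarithm. If $3\le p\le4$, then $s\le\sqrt3$ and $s-1/s<5/4\le c$. If $p\ge4$, then $s<1.6$ and $s-1/s<1$. □

**Theorem 3.2** *For fixed $p>1$ and $\epsilon>0$, a deterministic polynomial-time algorithm finds a schedule on unrelated machines whose $L_p$ norm is at most $(1+\epsilon)\rho(p)$ times the optimum. For a suitable $\epsilon=\epsilon(p)$, this ratio is*

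1. *less than $2^{1-1/p}$, and so less than $2^{1/p}$ when $p\le2$;*
2. *at most $2-(\ln p)/p+O(1/p)$ as $p\to\infty$;*
3. *at most the value in the last row of the following table.*

| $p$ | 2.5 | 3 | 3.5 | 4 | 4.5 | 5 | 5.5 | 6 |
|---|---|---|---|---|---|---|---|---|
| stated in [10] | 1.381 | 1.372 | 1.382 | 1.389 | 1.410 | 1.436 | 1.460 | 1.485 |
| proved here | 1.298 | 1.272 | 1.318 | 1.359 | 1.394 | 1.426 | 1.454 | 1.479 |

**Proof:** Let $B$ consist of 0 and the powers $1,1+\epsilon,(1+\epsilon)^2,\dots$ up to the sum of all finite processing times. Over fractional assignments $x$, solve the polynomial-size linear program
$$\text{minimize }\sum_iy_i\qquad\text{subject to}\quad y_i\ge A_{i,c\beta}(x)\ \text{ for all } i \text{ and all }\beta\in B.$$
By (2), its value is at most $\mathrm{OPT}^p$. Round $x$ by Lemma 2.1.

Fix a machine $i$. Choose $\beta\in B$ with $\beta\le b_i\le(1+\epsilon)\beta$, and put $h=c\beta$. These numbers are not random. In every outcome, $z=L_i(X)-b_i$ lies in $[0,P_i(X)]$. By Lemma 3.1 and monotonicity,
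$$\frac{L_i(X)^p}{(1+\epsilon)^p}\le(\beta+z)^p\le\alpha\big(\tau_h(L_i(X))+D_h(P_i(X))\big)\le\alpha A_{i,h}(X).$$
Since $A_{i,h}$ is affine, $\mathbf E[A_{i,h}(X)]=A_{i,h}(x)\le y_i$. Summing over the machines gives
$$\mathbf E\Big[\sum_iL_i(X)^p\Big]\le(1+\epsilon)^p\,\alpha\,\mathrm{OPT}^p.$$
Return the best of the polynomially many outcomes.

The coefficients of the program may be irrational. Approximating them so that each $A_{i,h}(x)$ changes by at most $\delta/m$ replaces $\mathrm{OPT}^p$ by $\mathrm{OPT}^p+2\delta$. As $\mathrm{OPT}\ge1$, this is absorbed by starting with a smaller $\epsilon$.

Claim 1 holds because $cs>1$. Claim 2 follows from $1/(cs)=1-(\ln p)/p+O(1/p)$, taking $\epsilon\le1/p$. The table lists the values of $\rho(p)$, rounded strictly upward. □

In [10] the guarantee is phrased relative to a fractional solution of a weaker relaxation. The same argument gives the three general bounds in that form.

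**Theorem 3.3** *Let $p>1$, and let the fractional assignment $x$ satisfy $\sum_iL_i(x)^p\le T^p$ and $\sum_{i,j}x_{i,j}p_{i,j}^p\le T^p$. Put $\gamma=\min\{\alpha,\max\{1,2^{p-2}\}\}$. Under Lemma 2.1, the expected $L_p$ norm, and hence the norm of the best outcome, is at most $(2\gamma)^{1/p}T$. This factor is at most $2^{1/p}$ for $p\le2$, at most $2^{1-1/p}$ for $p\ge2$, and at most $2-(\ln p)/p+O(1/p)$ as $p\to\infty$.*

**Proof:** For every $b\ge0$ there is an $h$ such that
$$(b+z)^p\le\gamma\,(\tau_h(b+z)+z^p)\qquad\text{for all } z\ge0.$$
If $\gamma=\alpha$, this follows from Lemma 3.1 and $D_h(z)\le z^p$. Otherwise take $h=b$. The inequality holds at $z=0$, and the derivatives in $z$ compare correctly because $(b+z)^{p-1}\le\max\{1,2^{p-2}\}(b^{p-1}+z^{p-1})$.

Now take $b=b_i$ and $z=L_i(X)-b_i\le P_i(X)$. Since $\tau_h$ is affine and lies below $t^p$,
$$\mathbf E[L_i(X)^p]\le\gamma\Big(L_i(x)^p+\sum_jx_{i,j}p_{i,j}^p\Big).$$
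Sum over $i$ and apply Jensen's inequality. The estimate for large $p$ follows from $(2\alpha)^{1/p}=2^{1/p}\rho(p)$. □

## 4 Weighted Completion Time under a Makespan Bound

We use the convex formulation of Skutella [15], with the decomposition into prefixes used in [4, 12]. Put $\Lambda(x)=\sum_{i,j}w_jp_{i,j}x_{i,j}$ and
$$G(x)=\sum_{i,j,k}\min\{w_jp_{i,k},w_kp_{i,j}\}\,x_{i,j}x_{i,k}=\sum_i\int_0^\infty\Big(\sum_{j:\,w_j/p_{i,j}\ge\theta}p_{i,j}x_{i,j}\Big)^2d\theta.\tag{3}$$
The second expression shows that $G$ is convex. It is optimal to run the jobs on each machine in nonincreasing order of $w_j/p_{i,j}$ [16]. An integral assignment then has weighted completion time
$$W(X)=\tfrac12\big(G(X)+\Lambda(X)\big)\ge\Lambda(X).$$

With $\kappa$ as in Section 2.2, define
$$\Psi(x)=\tfrac12\big(G(x)+\Lambda(x)\big)+\frac\kappa2\sum_{i,j}w_jp_{i,j}\,x_{i,j}(1-x_{i,j}).$$
This agrees with $W$ on integral assignments. Bansal [3] similarly uses a multiple of $x(1-x)$ to pay for bounded correlation, and moving to the better endpoint of a segment is the device of pipage rounding [1]. For $\kappa=1$ our steps are path and cycle moves of the kind used in [6, 12].

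**Lemma 4.1** *For each direction $r$ chosen in Section 2.2, $\Psi(x+tr)$ is concave in $t$.*

**Proof:** By Lemma 2.3, each inner sum in (3), evaluated at $r$, has at most $\kappa$ terms of each sign. Its absolute value is at most the larger of its positive and negative parts. By Cauchy–Schwarz, its square is therefore at most $\kappa$ times the sum of the squares of its terms. Integrating gives $G(r)\le\kappa\sum_{i,j}w_jp_{i,j}r_{i,j}^2$. This says that the coefficient of $t^2$ in $\Psi(x+tr)$ is nonpositive. □

**Theorem 4.2** *Given $T$, suppose some schedule on unrelated machines has makespan at most $T$ and weighted completion time at most $C$. A deterministic polynomial-time algorithm finds a schedule with makespan at most $2T$ and weighted completion time at most $2C$. If all finite processing times have the form $q_j/v_i$, the second bound improves to $3C/2$.*

**Proof:** Minimize $\frac12G(x)+\frac{1+\kappa}2\Lambda(x)$ over fractional assignments with $L_i(x)\le T$ for all $i$ and $x_{i,j}=0$ whenever $p_{i,j}>T$. A rational convex quadratic program can be solved exactly in polynomial time [9]. At the promised schedule the objective equals $W+\frac\kappa2\Lambda\le(1+\kappa/2)C$. The objective is at least $\Psi$ everywhere, so the minimizer has $\Psi(x)\le(1+\kappa/2)C$.

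Run the process of Section 2.2, always choosing the endpoint with smaller $\Psi$. By Lemma 4.1, $\Psi$ never increases, so the output has $W(X)\le(1+\kappa/2)C$. Lemma 2.2 bounds the makespan.

Each $r$ can be taken integral and of polynomial length, and a step multiplies a common denominator of $x$ by some $|r_{i,j}|$. All numbers therefore keep polynomial length. □

## 5 Conclusions

The $L_p$ approximation ratios of [10] follow from Lemma 3.1 and two properties of matching-based rounding: it preserves marginals, and it keeps each load within one job of a fixed value.

We leave open whether $(3/2,2)$ is achievable for general unrelated machines. Appendix A.1 rules out the route taken in [10], but not the statement itself. Parts 2–4 of the multicriteria Theorem 5.1 of [10] use the same lemma, and we have not reproved them.

## Appendix A: Two Examples

### A.1 A makespan bound can force positive correlation

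Let $\prec_i$ order the jobs by nonincreasing $w_j/p_{i,j}$. Lemma 3.1 of [10] concerns the potential $\Phi_i(x)=\sum_{k\prec_ij}w_jp_{i,k}x_{i,j}x_{i,k}$, and implies $\mathbf E[\Phi_i(X)]\le\Phi_i(x)$. Its proof makes no assumption on the starting assignment $x$. Consider this instance.

| job | weight | times on machines 1, 2, 3 | fractions on machines 1, 2, 3 |
|---|---|---|---|
| 1 | 1 | $10,\ \infty,\ 10$ | $1/4,\ 0,\ 3/4$ |
| 2 | 0 | $10,\ 10,\ \infty$ | $3/5,\ 2/5,\ 0$ |
| 3 | 1 | $1,\ 10,\ \infty$ | $1/2,\ 1/2,\ 0$ |
| 4 | 0 | $1,\ \infty,\ \infty$ | $1,\ 0,\ 0$ |
| 5 | 0 | $\infty,\ 1,\ \infty$ | $0,\ 1,\ 0$ |

The fractional loads are $10$, $10$ and $7.5$, so $x$ is feasible for $T=10$. Let $X$ be any random integral assignment with $\mathbf E[X]=x$ and makespan at most 20. The algorithm of [10] has both properties.

If job 1 is on machine 1, then job 2 must be on machine 2, which forces job 3 onto machine 1. Hence $X_{1,1}X_{1,3}=X_{1,1}$. Here $\Phi_1(x)=x_{1,1}x_{1,3}$ and $\Phi_2=\Phi_3=0$, so
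$$\mathbf E[\Phi_1(X)]=\tfrac14>\tfrac18=\Phi_1(x).$$
The potential still grows if the weights 1 and 0 are replaced by a large integer and 1.

The proof in [10] perturbs some weights to zero and discards those jobs. It then treats the load of the remaining jobs on a protected machine as constant. Protection, however, fixes only the load of all its jobs together.

### A.2 The table needs a stronger relaxation

Let $p=4$ and take ten machines. Each has ten unit jobs that can run nowhere else. One further job takes time 20 on any machine. Splitting it evenly satisfies the convex program of [10, Section 4] with $T^4=10\cdot12^4=207360$, since $\sum x_{i,j}p_{i,j}^4=160100$.

Every schedule has $\sum_iL_i^4=30^4+9\cdot10^4=900000$, so its norm exceeds $1.44\,T$. The value 1.389 in [10] therefore cannot hold relative to $T$. It does hold as an approximation ratio, by [7] or by Theorem 3.2.
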